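# Spectral Bias at the Bottom of the Spectrum for Smooth Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an infinitely wide network trained on $n$ samples learns the $k$-th eigenfunction of its Neural Tangent Kernel when $k$ is comparable to $n$. We take uniform inputs on $\mathbb S^d$ and Softplus, Sigmoid or Tanh networks of any depth. For all but $o(n)$ indices $k<n$, the rate outside the training set is the eigenvalue $\sigma_k$ multiplied by $(1+o(1))\Psi_d(k/n)$. The same formula gives the $k$-th eigenvalue of the normalized Gram matrix. The function $\Psi_d$ depends only on the dimension, tends to $1$ at $0$, and satisfies $0<\Psi_d(u)<1-u$. Thus the last fixed percentage of the Gram spectrum falls sharply below the population spectrum even in exact arithmetic. The value $1-u$ predicted by Gaussian models of the eigenfunctions is too large in every fixed dimension. The main step is a bound on the small singular values of randomly sampled spherical harmonics that holds at any oversampling ratio above one.

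## 1 Introduction

Networks trained by gradient descent tend to fit low frequencies before high ones (Rahaman et al., 2019). In the kernel regime this is explained by the Neural Tangent Kernel (NTK) of Jacot et al. (2018). On the training set, the residual decays along eigenvectors of the NTK Gram matrix at rates given by its eigenvalues (see, e.g., Cao et al., 2021). Bowman and Montúfar (2022) proved a counterpart outside the training set for deep networks with smooth activations. Given enough samples, the eigenfunction $\phi_k$ of the NTK integral operator is learned at the rate of its eigenvalue $\sigma_k$.

Appendix F of their paper records a puzzle. When all $n$ Gram eigenvalues are plotted, the last 5–10% fall off sharply, and changing $n$ does not remove the effect. The authors suspect numerical error and display only the upper half of the spectrum.

An effect attached to a fixed percentage of the indices suggests a limit law in the variable $k/n$. We therefore ask: *at what rate is $\phi_k$ learned when $k$ is a fixed fraction of $n$?* We answer this for spherical inputs and a family of networks that contains the Softplus network of their experiment.

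### 1.1 Our Contributions

- We prove a limit law for the ratio of Gram eigenvalues to population eigenvalues over the whole range $0<k/n<1$ (Theorem 3.4(b)). The limit does not depend on the depth or on the choice among the three activations.
- We show that the same factor governs learning outside the training set (Theorem 3.4(c) and Observation 3.6).
- We show that the factor is positive and strictly below the Gaussian prediction $1-k/n$ (Theorem 3.4(a) and Observation 3.7).
- We bound the number of small eigenvalues of the empirical Gram matrix of spherical harmonics without logarithmic oversampling (Theorem 3.5).

### 1.2 Related Work

**Gram Matrices and Integral Operators.** Koltchinskii and Giné (2000) prove convergence of the Gram spectrum with additive errors. Braun (2006) gives relative error bounds, and Barzilai and Shamir (2024) give bounds up to constant factors under weak assumptions. Belkin (2018) bounds all eigenvalues of smooth kernel matrices from above. For a fixed point set and increasingly flat kernels, Barthelmé and Usevich (2021) express the eigenvalues through Vandermonde matrices. We use a related connection as $n\to\infty$.

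**Limit Laws and Gaussian Models.** Limiting NTK spectra are known when the input dimension grows with $n$ (Fan and Wang, 2020; Benigni and Paquette, 2025). Bordelon et al. (2020) and Simon et al. (2023) predict how well each eigenfunction is learned, using approximations that treat eigenfunctions like independent Gaussian features. The quantity $L_k$ in Appendix D is the learnability of Simon et al., and the trace identity used there is a form of their conservation law.

**Random Vandermonde Matrices.** On the circle, Ryan and Debbah (2009) computed the limiting moments of randomly sampled Fourier matrices. Tucci and Whiting (2011, 2014) established the limit distribution and studied the extreme singular values. Bordenave (2008) obtained similar moment formulas for Euclidean random matrices. Lemma B.1 adapts these calculations to the sphere.

## 2 Preliminaries

### 2.1 Notation

Fix $d\ge1$ and let $\rho$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. Let $\phi_1,\phi_2,\dots$ be real orthonormal spherical harmonics listed by degree. There are $D_\ell\sim2\ell^d/d!$ of degree at most $\ell$, and $\sum_{k\le D_\ell}\phi_k(x)^2=D_\ell$. For inputs $x_1,\dots,x_n$ put

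$$A_{jk}=\frac1n\sum_{i=1}^n\phi_j(x_i)\phi_k(x_i),$$

and let $A^{(k)}$ be the leading $k\times k$ block. We write $\log_\pm x=\max(\pm\log x,0)$. A quantity is $o_P(n)$ if its ratio to $n$ tends to zero in probability. Positive constants $c,C$ never depend on $n$.

### 2.2 NTK Dynamics

A continuous positive definite kernel depending only on $\langle x,x'\rangle$ has the expansion $K(x,x')=\sum_k\sigma_k\phi_k(x)\phi_k(x')$. Let $\hat\sigma_1\ge\dots\ge\hat\sigma_n$ be the eigenvalues of the matrix $(K(x_i,x_j)/n)$, and set $\hat\sigma_k=0$ for $k>n$.

At infinite width, gradient flow on the squared loss moves the residual by

$$\partial_tr_t=-T_nr_t,\qquad T_ng=\frac1n\sum_iK(\cdot,x_i)g(x_i).$$

Suppose the network starts at zero, as under antisymmetric initialization, and the target is $\phi_k$. The part of the coefficient of $\phi_k$ still unlearned at time $t$ is

$$R_k(t)=\langle e^{-tT_n}\phi_k,\phi_k\rangle_{L^2(\rho)}.$$

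This inner product is taken over the input distribution. With infinite data it would equal $e^{-\sigma_kt}$.

### 2.3 Applicable Architectures

Let $\omega$ be Softplus, Sigmoid or Tanh. For any fixed $L\ge1$ we consider

$$\alpha^{(1)}=\omega(W^{(1)}x+b),\qquad \alpha^{(l)}=\omega\big(m^{-1/2}W^{(l)}\alpha^{(l-1)}\big),\qquad f(x)=m^{-1/2}v^T\alpha^{(L)}+b_0 .$$

All parameters are trained and start as independent standard Gaussians. We let $K^\infty$ be the limit of the NTK as the width $m$ tends to infinity. The Softplus architecture in the experiment of Bowman and Montúfar is the case $L=1$.

### 2.4 The Limiting Profile

Let $\pi$ be a partition of the vertices of a directed $p$-cycle into $|\pi|$ blocks. Merging each block to one vertex gives a directed multigraph $G_\pi$. A *flow* assigns $\xi_e\in\mathbb R^d$ to each edge so that inflow equals outflow at every vertex. The values on the $p-|\pi|+1$ edges outside a spanning tree are free coordinates. They define a Lebesgue measure on flows that does not depend on the tree.

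Let $v_d(\pi)\in(0,1]$ be the measure of the flows for which every $\xi_e$ lies in the centered ball of volume one. For $0<u<1$, Appendix B shows that there is a unique probability measure $\nu_u$ on $[0,\infty)$ with

$$\int x^p\,d\nu_u(x)=\sum_\pi v_d(\pi)\,u^{p-|\pi|}\qquad(p\ge1).\tag{1}$$

With $F'(u+)$ denoting the right derivative, we define

$$F(u)=u\int\log x\,d\nu_u(x),\qquad \Psi_d(u)=\exp F'(u+).\tag{2}$$

Finiteness of $F$ is part of what we prove.

## 3 Main Results

We work under two assumptions. All proofs are in the appendix.

**Assumption 3.1.** The inputs $x_1,\dots,x_n$ are independent with law $\rho$.

**Assumption 3.2.** The eigenvalues $\sigma_k$, listed by degree, are positive and nonincreasing, and $\sum_{j>k}\sigma_j=o(k\sigma_k)$.

**Proposition 3.3.** *Every kernel $K^\infty$ from Section 2.3 satisfies Assumption 3.2.*

**Theorem 3.4.**

*(a) The function $\Psi_d$ is well defined on $(0,1)$. The ratio $\Psi_d(u)/u$ is nonincreasing, $\Psi_d(u)\to1$ as $u\to0$, and*

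$$0<\Psi_d(u)<1-u .$$

*(b) For every $u<1$,*

$$\frac1n\sum_{k\le un}\left|\log\frac{\hat\sigma_k}{\Psi_d(k/n)\,\sigma_k}\right|\longrightarrow0\quad\text{in probability.}$$

*(c) For every $u<1$,*

$$\frac1n\sum_{k\le un}\ \sup_{t\ge0}\left|R_k(t)-e^{-\Psi_d(k/n)\sigma_kt}\right|\longrightarrow0\quad\text{in probability.}$$

The principal ingredient is a statement about random sampling that involves no kernel.

**Theorem 3.5.** *For every $u<1$ and $a>0$ there is $C=C(d,u,a)$ such that, whenever $D_\ell\le un$ and $1\le M\le n$,*

$$\mathbb E\,\#\{\text{eigenvalues of }A^{(D_\ell)}\text{ in }[0,e^{-M}]\}\le CnM^{-a}.$$

### 3.1 Interpretation and Consequences

**Learning outside the training set.** Since $u$ may be arbitrarily close to $1$, parts (b) and (c) describe all but $o(n)$ of the indices $k<n$. Part (c) has no stopping time. The curve $R_k$ is a mixture of exponentials, and the theorem says that the mixture collapses to a single one.

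**Observation 3.6.** *A typical eigenfunction of index $k\approx un$ is still learned exponentially, but it takes $1/\Psi_d(u)$ times longer than its eigenvalue predicts.*

**The bottom of the Gram spectrum.** Asymptotically almost all eigenvalues in the last 10% are more than ten times smaller than their population values. In the last 5% the factor exceeds twenty, and it diverges at the end of the spectrum.

**Observation 3.7.** *A drop that occupies a fixed percentage of the Gram spectrum and persists as $n$ grows occurs without any numerical error.*

**Comparison with Gaussian features.** If the $\phi_k(x_i)$ were independent standard Gaussians, $\nu_u$ would be the Marchenko–Pastur law and (2) would give $1-u$. The strict inequality in (a) shows that this model overestimates the rate for every $d$ and every $u$.

### 3.2 Technical Comparison to Prior Work

Corollary 3.10 of Bowman and Montúfar (2022) uses $n=\tilde\Omega(\sigma_k^{-6})$ samples to learn the top $k$ eigenfunctions to fixed accuracy. For our kernels this is superpolynomial in $k$. Their theorem, unlike ours, covers finite widths and general input distributions.

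The relative lower bounds of Braun (2006) and Barzilai and Shamir (2024) rely on $A^{(k)}$ being well conditioned. Matrix concentration guarantees this when $n\gtrsim k\log k$ (Cohen et al., 2013). When $k$ is proportional to $n$, the sample has empty regions many wavelengths across, and that argument is unavailable. Theorem 3.5 replaces it. To our knowledge, Theorem 3.4 gives the first exact relative asymptotics for smooth kernels in fixed dimension with $k$ proportional to $n$.

## 4 Proof Sketch

**Removing Small Eigenvalues.** Consider the polynomials that are nearly invisible on part of the sample. A determinantal process supplies ideal points at which to observe them. We couple most of these points with nearby unused samples. If the displacements have Cauchy-type tails, each replacement lowers the expected log-determinant only slightly. Repeating the procedure proves Theorem 3.5, which gives $n^{-1}\log\det A^{(D_\ell)}\to F(u)$ when $D_\ell/n\to u$.

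**Thin Shells of Frequencies.** Regress the harmonics in a thin shell of degrees on all lower degrees, with a small ridge. A moment calculation shows that the Gram matrix of the residuals is nearly a multiple of the identity. As the ridge vanishes, the multiple tends to $\Psi_d$.

**From Determinants to Rates.** Lower harmonics have much larger eigenvalues, so they absorb part of $\phi_k$ on the sample at almost no cost. This bounds the learning of $\phi_k$ from above. The determinant bounds the total amount learned from below. The bounds match, which forces near equality for almost every $k$.

## 5 Conclusion and Future Directions

For smooth networks on the sphere, finite sampling multiplies the rate of the $k$-th eigenfunction by a universal function of $k/n$ that vanishes at the bottom of the spectrum. It would be interesting to find the exact order at which $\Psi_d$ vanishes and to treat nonuniform inputs.

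**Limitations.** Theorem 3.4 allows $o(n)$ exceptional indices and takes the width to infinity before the sample size. It tracks the coefficient of the target eigenfunction, not the error created along other eigenfunctions. ReLU kernels violate Assumption 3.2. We do not determine how much of the drop seen on MNIST and CIFAR-10 is due to this mechanism.

## References

- S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.
- D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
- M. Belkin. Approximation beats concentration? *COLT*, 2018.
- L. Benigni, E. Paquette. Eigenvalue distribution of the Neural Tangent Kernel in the quadratic scaling. arXiv:2508.20036, 2025.
- B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
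- C. Bordenave. Eigenvalues of Euclidean random matrices. *Random Structures Algorithms*, 2008.
- B. Bowman, G. Montúfar. Spectral bias outside the training set for deep networks in the kernel regime. arXiv:2206.02927, 2022.
- M. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *JMLR*, 2006.
- Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. *IJCAI*, 2021.
- A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.
- J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surveys*, 2006.
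- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- P. Leopardi. Diameter bounds for equal area partitions of the unit sphere. *Electron. Trans. Numer. Anal.*, 2009.
- M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.
- S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *JEMS*, 2015.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- Ø. Ryan, M. Debbah. Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inf. Theory*, 2009.
- J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- G. Tucci, P. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. *IEEE Trans. Inf. Theory*, 2011.
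- G. Tucci, P. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *J. Theoret. Probab.*, 2014.

# Appendix

- Appendix A proves Theorem 3.5.
- Appendix B computes limiting moments and analyzes thin shells.
- Appendix C proves Theorem 3.4(a).
- Appendix D proves Theorem 3.4(b) and (c).
- Appendix E proves Proposition 3.3.

## A Small Eigenvalues of Sampled Harmonics

### A.1 Moving a Point at Random

The first lemma is a variant of the classical Poisson–Jensen and Mahler inequalities.

**Lemma A.1.** *For $0<h\le1$ there is a positive symmetric function $g_h$ on $\mathbb S^d\times\mathbb S^d$ with the following properties, where $C=C(d)$. Each $g_h(\cdot,y)$ is a probability density with respect to $\rho$, and $\log g_h$ is $(C/h)$-Lipschitz in each variable. Every polynomial $P$ of degree at most $\ell$ satisfies*

$$\int\log|P(x)|\,g_h(x,y)\,d\rho(x)\ge\log|P(y)|-C\ell h .$$

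*Proof.* We may assume $P(y)\neq0$. Write $x=y\cos\theta+e\sin\theta$, where $e\perp y$ is a unit vector and $\theta\in(-\pi,\pi)$. Put $s=|\sin(\theta/2)|$ and $z=\cot(\theta/2)$, so that $s^2=1/(1+z^2)$. For fixed $e$, the function $(1+z^2)^\ell P(x)$ is a polynomial in $z$ of degree $2\ell$ with leading coefficient $P(y)$. Hence

$$\log|P(x)|=\log|P(y)|+\sum_{i=1}^{2\ell}\log|z-\zeta_i|-\ell\log(1+z^2),\tag{3}$$

with roots $\zeta_i\in\mathbb C$ depending on $e$.

To sample from $\rho$, take $e$ uniform and independently take $z$ with density proportional to $s^{d+1}\cos^{d-1}(\theta/2)$. This density is at most $C/(1+z^2)$. Thus $\mathbb E\log|z-\zeta|\ge-C$ uniformly in $\zeta$, and $\mathbb E\log(1+z^2)\le C$. Applying (3) at a maximum point of $|P|$ gives

$$\int\log|P|\,d\rho\ge\log\|P\|_\infty-C\ell.\tag{4}$$

Now put $p=h(h+s)^{-d-1}$ and $\tilde p=p\cos^{1-d}(\theta/2)$. Integration in $\theta$ gives

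$$Z:=\int\tilde p\,d\rho\in[c,C],\qquad b:=\int(\tilde p-p)\,d\rho\le Ch .$$

Under the law $\tilde p\,d\rho/Z$, the density of $z$ is proportional to $h\,(s/(h+s))^{d+1}$. It is even, nonincreasing in $|z|$, and at most $Ch$. The first two properties give

$$\mathbb E\log|z-\zeta|\ge\mathbb E\log|z-\operatorname{Re}\zeta|\ge\mathbb E\log|z|.$$

So (3) and the density bound yield

$$\frac1Z\int\log|P|\,\tilde p\,d\rho\ge\log|P(y)|-\ell\,\mathbb E\log(1+z^{-2})\ge\log|P(y)|-C\ell h .$$

By (4), replacing the nonnegative density $\tilde p-p$ by the constant $b$ lowers the left side by at most $C\ell b/Z$. Therefore $g_h=(p+b)/Z$ satisfies the required inequality. The other properties follow from its formula. ∎

### A.2 Adding Samples

Fix $\ell$ with $D_\ell\le n$, and write $\phi=(\phi_1,\dots,\phi_{D_\ell})^T$. Define

$$V_j=\frac1n\sum_{i\le j}\phi(x_i)\phi(x_i)^T,\qquad \mathcal N_j(M)=\frac1n\,\mathbb E\,\#\{\text{eigenvalues of }V_j\text{ in }[0,e^{-M}]\}.$$

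**Lemma A.2.** *For $0<\eta<1$ there is $C_\eta=C(d,\eta)$ with the following property. Let $n\ge C_\eta$, $3\le M\le n$ and $\gamma=\mathcal N_j(M)+3e^{-\sqrt M}$. If $j+(\gamma+5\eta)n\le j'\le n$, then*

$$\mathcal N_{j'}(7M)\le C_\eta\,\gamma\,M^{-1/2}.$$

*Proof.* Let $t=e^{-M}$ and $J=\lceil n/\sqrt M\rceil$. Partition the sphere into $J$ cells of measure $1/J$ and diameter at most $CJ^{-1/d}$ (Leopardi, 2009).

*Step 1: the poorly observed polynomials are evenly spread.* Put

$$S_i=(1+t^2)\,t^2(V_i+t^2)^{-1}.$$

Splitting the eigenvalues at $t$ gives $\mathbb E\operatorname{Tr}S_j\le\gamma n$. Each difference $S_{i-1}-S_i$ is positive semidefinite of rank one, and its trace $\Delta_i$ is at most $2$. By telescoping, some deterministic $i\in(j,j+\eta n]$ has $\mathbb E\Delta_i\le2\gamma/\eta$. Fix this $i$.

For a cell $B$ let $X_B=\int_B\phi^TS_i\phi\,d\rho$. Rotation invariance gives $\mathbb EX_B\le\gamma n/J$. Deleting $x_i$ increases each $X_B$, and the increases sum to $\Delta_i$. The Efron–Stein inequality and exchangeability therefore give

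$$\sum_B\operatorname{Var}X_B\le n\,\mathbb E\Delta_i^2\le4\gamma n/\eta.\tag{5}$$

Let $E$ be the span of the eigenvectors of $V_i$ with eigenvalue at most $t^4$. We view it as a space of polynomials with orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_q)^T$. The projection onto $E$ is dominated by $S_i$. Hence $\mathbb Eq\le\gamma n$ and $\int_B|\varphi|^2d\rho\le X_B$.

*Step 2: ideal points.* Given $E$, draw $y_1,\dots,y_q$ with joint density $\det(\varphi_a(y_b))^2/q!$ relative to $\rho^{\otimes q}$. Nonnegativity of relative entropy gives

$$\mathbb E\big[\log\det(\varphi_a(y_b))^2\,\big|\,E\big]\ge\log q!\,.\tag{6}$$

This is a determinantal projection process. Given $E$, its number of points $Y_B$ in $B$ has mean $\int_B|\varphi|^2d\rho$ and variance at most that mean (Hough et al., 2006). Set $\beta=(\gamma+\eta/2)n/J$. Then

$$Y_B-\beta\le\big(Y_B-\mathbb E[Y_B\mid E]\big)+(X_B-\mathbb EX_B)-\frac{\eta n}{2J}.$$

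Using $(x-w)_+\le x^2/(4w)$ and (5), we obtain

$$\sum_B\mathbb E(Y_B-\beta)_+\le C_\eta\gamma J.\tag{7}$$

*Step 3: coupling with unused samples.* We use rejection sampling, in the spirit of the soft local times of Popov and Teixeira (2015). Take $h$ to be a sufficiently large multiple of $J^{-1/d}/\eta$. Since $J\ge\sqrt n$, we have $h\le1$ for large $n$. Also $\ell h\le C_\eta\sqrt M$.

By the Lipschitz bound in Lemma A.1, any choice of points $y_B\in B$ satisfies

$$\sum_B\frac{g_h(x,y_B)}{(1+\eta)J}\le\int g_h(x,y)\,d\rho(y)=1 .$$

Process $x_{i+1},\dots,x_{j'}$ in order. At each step let $y_B$ be the first unmatched ideal point in $B$, or a fixed dummy point of $B$ if none remains. Give the current sample $x$ the label $B$ with probability $g_h(x,y_B)/((1+\eta)J)$, and in that case match it to $y_B$. With the remaining probability, give it no label.

Whatever the past, each label has probability $1/((1+\eta)J)$. So the labels are i.i.d. and independent of $E$ and the ideal points. The matching is determined by the labels and the ideal points. Conditionally on these and on $E$, the matched samples are independent, and the one matched to $y_b$ has density $g_h(\cdot,y_b)$.

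The number $T_B$ of samples labelled $B$ is binomial, with mean at least $(\gamma+\eta)n/J$ and variance at most $n/J$. Hence $\mathbb P(T_B<\beta)\le4J/(\eta^2n)$. The number of unmatched ideal points is

$$U=\sum_B(Y_B-T_B)_+\le\sum_B(Y_B-\beta)_++\sum_BY_B\mathbf 1\{T_B<\beta\}.$$

By (7) and independence, $\mathbb EU\le C_\eta\gamma n/\sqrt M$.

*Step 4: the determinant.* Let $z_b$ be the sample matched to $y_b$, or $y_b$ itself if it is unmatched. Put $V'=n^{-1}\sum_b\varphi(z_b)\varphi(z_b)^T$. The function $\det(\varphi_a(z_b))$ has degree at most $\ell$ in each $z_b$. Apply Lemma A.1 conditionally, one variable at a time, and then use (6). This gives

$$\mathbb E[-\log\det V']\le\mathbb E\big[q\log(en/q)+Cq\ell h\big]\le C_\eta\gamma n\sqrt M .$$

The last step uses Jensen's inequality and $\gamma\ge e^{-\sqrt M}$.

Since $|\varphi|^2\le n$, we have $\operatorname{Tr}V'\le q$. So $V'$ has at most $(q-\log\det V')/M$ eigenvalues in $[0,t]$. Let $W=V_{j'}-V_i$. Its compression $W_E$ to $E$ dominates $V'$ minus a matrix of rank at most $U$. Therefore

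$$\mathbb E\,\#\{\text{eigenvalues of }W_E\text{ in }[0,t]\}\le C_\eta\gamma n/\sqrt M.\tag{8}$$

*Step 5: the full matrix.* Consider the span of the eigenvectors of $V_{j'}$ with eigenvalue at most $t^7$. Decompose its elements as $v=v_E+v_\perp$ along $E$ and $E^\perp$. Require $v_\perp$ to be orthogonal to the eigenvectors of $W$ with eigenvalue above $1/t$. As $\operatorname{Tr}W\le n$, this imposes at most $tn$ linear conditions.

A unit vector satisfying them has $|v_\perp|^2\le t^3$, and

$$v_E^TWv_E\le2t^7+2t^2\le t|v_E|^2 .$$

The map $v\mapsto v_E$ is injective on this subspace. By the min–max principle, $n\mathcal N_{j'}(7M)$ is at most $tn$ plus the left side of (8). Since $t\le C\gamma/\sqrt M$, the lemma follows. ∎

### A.3 Proof of Theorem 3.5

We may take $a$ to be an integer. Set $\eta=(1-u)/(14a)$, $j_0=0$, and $j_r=\lfloor(u+7r\eta)n\rfloor$ for $1\le r\le2a$. Suppose $M$ exceeds a large constant and $7^{2a}M\le n$.

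Since $\mathcal N_0\le u$, induction with Lemma A.2 gives

$$\mathcal N_{j_r}(7^rM)\le CM^{-r/2}.$$

The hypothesis of the lemma holds because $\gamma\le u+\eta$ in the first step and $\gamma\le\eta$ afterwards. Take $r=2a$ and rescale $M$. Bounded values of $M$ are covered by enlarging $C$. ∎

## B Limiting Moments and Thin Shells

Let $Z_\ell$ be the kernel of the projection onto degree $\ell$. For a function $w$ on $[0,\infty)$ define the $n\times n$ matrix

$$(Q_w)_{ij}=\frac1n\sum_\ell w\Big(\frac{2\ell^d}{d!\,n}\Big)Z_\ell(x_i,x_j).$$

For $\xi\in\mathbb R^d$, let $[\xi]$ be the volume of the ball of radius $|\xi|$.

**Lemma B.1.** *If $w_1,\dots,w_p$ are indicators of bounded intervals, then*

$$\frac1n\mathbb E\operatorname{Tr}(Q_{w_1}\cdots Q_{w_p})\longrightarrow\sum_\pi\int_{\text{flows on }G_\pi}\prod_{e=1}^pw_e([\xi_e]).$$

*The same holds if the endpoints depend on $n$ and converge.*

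*Proof.* First let each $w_e$ be smooth, compactly supported and constant near $0$. We use two standard facts about the kernel defining $Q_w$.

- For every $a$ it is bounded by $C_a(1+n^{1/d}\operatorname{dist}(x,y))^{-a}$ (Dai and Xu, 2013, Section 2.6).
- Take normal coordinates scaled so that $n\rho$ tends to Lebesgue measure. Then the kernel converges locally uniformly to $\int w([\xi])e^{2\pi i\xi\cdot(x-y)}d\xi$. This is the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) followed by a Riemann sum.

Expand the trace and group the terms by the partition $\pi$ recording which indices coincide. Fix one vertex by rotation invariance. Decay along a spanning tree justifies dominated convergence. Fourier inversion turns the limit into the stated integral over flows.

The graph $G_\pi$ is Eulerian, so it has no bridge, and any given edge can serve as a free coordinate. Hence the right side is $L^1$-continuous in each $w_e$, among uniformly bounded functions with uniformly bounded support.

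For an indicator $w$, choose smooth $0\le w^-\le w\le w^+\le1$ with $\int(w^+-w^-)$ small. Then

$$0\preceq Q_w-Q_{w^-}\preceq Q_{w^+-w^-},\qquad \lim_n\frac1n\mathbb E\operatorname{Tr}Q_{w^+-w^-}^p\le C\int(w^+-w^-).$$

Hölder's inequality for Schatten norms completes the proof. ∎

If $D_\ell/n\to u\in(0,1)$, the lemma shows that the mean spectral distribution of $A^{(D_\ell)}$ has limiting moments (1). These are bounded by the Bell numbers, which are the moments of a Poisson variable. So they determine a unique law $\nu_u$, and the convergence also holds weakly. In particular, for $\epsilon>0$,

$$\frac1n\mathbb E\log\det(A^{(D_\ell)}+\epsilon)\longrightarrow F_\epsilon(u):=u\int\log(x+\epsilon)\,d\nu_u(x).\tag{9}$$

Let $k_n(u)=un+o(n)$ be the number of harmonics whose degree satisfies $2\ell^d/d!\le un$. Let $\Phi$ be the matrix of values $\phi_k(x_i)$ for the shell $k_n(u)<k\le k_n(u+\delta)$. Define

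$$Q=Q_{\mathbf 1_{[0,u]}},\qquad B=\frac1n\Phi\Phi^T,\qquad S=\frac1n\Phi^T\epsilon(Q+\epsilon)^{-1}\Phi .$$

Then $S+\epsilon$ is the Schur complement of $A^{(k_n(u))}+\epsilon$ in $A^{(k_n(u+\delta))}+\epsilon$. For $k$ in the shell,

$$S_{kk}=\min_c\Big\{\frac1n\sum_i\Big(\phi_k(x_i)-\sum_{j\le k_n(u)}c_j\phi_j(x_i)\Big)^2+\epsilon|c|^2\Big\}.\tag{10}$$

**Lemma B.2.** *There are continuous functions $s_\epsilon:(0,1)\to[0,1]$, nondecreasing in $\epsilon$, such that*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{\delta n}\mathbb E\|S-s_\epsilon(u)I\|_F^2=0$$

*locally uniformly in $u$. Moreover, $F_\epsilon(u)=\int_0^u\log(\epsilon+s_\epsilon(v))\,dv$.*

*Proof.* Apply Lemma B.1 to $Q^aB$, using the edge that carries $B$ as a free coordinate:

$$\frac1n\mathbb E\operatorname{Tr}(Q^aB)\to\int_{u<[\xi]\le u+\delta}m_a(u,\xi)\,d\xi .$$

Here $m_a(u,\xi)$ is a sum over partitions $\pi$ of $a+1$ vertices. Each term is the volume of a slice of a convex set and is at most $1$. It is radial and log-concave in $\xi$ by Prékopa's theorem, hence nonincreasing in $|\xi|$. By scaling, it equals $u^{a+1-|\pi|}$ times a function of $[\xi]/u$.

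It follows that, as $[\xi]\downarrow u$, the sum converges locally uniformly to a polynomial $m_a(u)$. We have $m_0=1$, and $m_a$ is at most the $(a+1)$-st Bell number.

Now apply Lemma B.1 to $Q^aBQ^bB$. Deleting the two edges that carry $B$ splits the cycle into two arcs. If $\pi$ merges vertices from different arcs, both edges lie outside some spanning tree, and the term is at most $\delta^2$. Otherwise the two edges carry the same frequency, and the integrals over the arcs factor. Therefore

$$\frac1n\mathbb E\operatorname{Tr}(Q^aBQ^bB)\to\int_{u<[\xi]\le u+\delta}m_a(u,\xi)\,m_b(u,\xi)\,d\xi+O_{a,b}(\delta^2).$$

The expressions

$$\frac1{\delta n}\mathbb E\operatorname{Tr}(f(Q)B),\qquad\frac1{\delta n}\mathbb E\operatorname{Tr}(f(Q)Bg(Q)B)$$

define positive measures on $[0,\infty)$ and $[0,\infty)^2$. Their moments converge to $m_a(u)$ and $m_a(u)m_b(u)$ as $n\to\infty$ and then $\delta\to0$. The Bell bound makes both moment problems determinate. So the measures converge weakly to a probability measure $\mathfrak m_u$ and to $\mathfrak m_u\otimes\mathfrak m_u$. The same argument along convergent sequences of $u$ gives local uniformity and weak continuity of $\mathfrak m_u$.

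Set $s_\epsilon(u)=\int\epsilon/(x+\epsilon)\,d\mathfrak m_u(x)$. Taking $f=g=\epsilon/(x+\epsilon)$ shows that the normalized expectations of $\operatorname{Tr}S$ and $\operatorname{Tr}S^2$ tend to $s_\epsilon(u)$ and $s_\epsilon(u)^2$. This proves the first claim.

Since $\log(\epsilon+\cdot)$ is Lipschitz on $[0,\infty)$, the Schur complement formula now gives

$$F_\epsilon(u+\delta)-F_\epsilon(u)=\lim_n\frac1n\mathbb E\log\det(S+\epsilon)=\delta\log(\epsilon+s_\epsilon(u))+o(\delta)$$

locally uniformly. Finally, $F_\epsilon(0+)=0$ because $\nu_u$ has mean one. ∎

## C Properties of the Profile

**Lemma C.1.** *For $u<1$ we have $\int(\log_-x)^2d\nu_u<\infty$. If $D_\ell/n\to u$, then $n^{-1}\log\det A^{(D_\ell)}\to F(u)$ in probability.*

*Proof.* Theorem 3.5 gives $\nu_u([0,e^{-M}))\le CM^{-3}$, which proves the first claim.

Changing one sample changes $\log\det(A^{(D_\ell)}+\epsilon)$ by at most $\log(1+1/\epsilon)$. Hence (9) also holds in probability without the expectation.

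By Theorem 3.5, with probability tending to one, every eigenvalue $\lambda_i$ of $A^{(D_\ell)}$ exceeds $e^{-n}$. On this event, removing $\epsilon$ changes the normalized log-determinant by at most

$$\sqrt\epsilon+\frac1n\sum_{e^{-n}<\lambda_i\le\sqrt\epsilon}\log(2/\lambda_i).$$

By Theorem 3.5 again, the expectation of this bound tends to zero with $\epsilon$, uniformly in $n$. ∎

**Proof of Theorem 3.4(a).** For $\tau>1$ put $\Gamma(\tau)=\log\tau+\tau F(1/\tau)$.

*Concavity.* Fix $D=D_\ell$ and let $P_n=\epsilon I+D^{-1}\sum_{i\le n}\phi(x_i)\phi(x_i)^T$. The increment of $\mathbb E\log\det P_n$ from $n-1$ to $n$ is

$$\mathbb E\log\big(1+D^{-1}\phi(x_n)^TP_{n-1}^{-1}\phi(x_n)\big)=-\mathbb E\log(1-h_n),$$

where $h_n=D^{-1}\phi(x_n)^TP_n^{-1}\phi(x_n)$. The left side is nonincreasing in $n$. The right side is at least $-\log(1-\mathbb Eh_n)$, and exchangeability gives $\mathbb Eh_n=n^{-1}\mathbb E\operatorname{Tr}(I-\epsilon P_n^{-1})$.

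Let $D\to\infty$ with $n/D\to\tau$, and then let $\epsilon\to0$. We get $D^{-1}\mathbb E\log\det P_n\to\Gamma(\tau)$. Also $\mathbb Eh_n\to1/\tau$, because $\nu_{1/\tau}$ has no atom at zero. Thus $\Gamma$ is finite and concave, and

$$\Gamma'(\tau-)\ge-\log(1-1/\tau).\tag{11}$$

It follows that $F(u)-u\log u=u\Gamma(1/u)$ is concave. Hence $\Psi_d$ exists and is positive, and $\Psi_d(u)/u$ is nonincreasing.

*Expansion at zero.* Deleting a singleton block of $\pi$ changes neither $v_d(\pi)$ nor $p-|\pi|$. So the central moment $b_p=\int(x-1)^pd\nu_u$ is the sum (1) restricted to partitions without singletons. In particular,

$$b_1=0,\quad b_2=u,\quad b_3=u^2,\quad b_4=(2+v)u^2+u^3,\quad b_{10}=O(u^5),$$

where $v=v_d(\{1,3\},\{2,4\})>0$.

An empirical Gram matrix on $2jD$ samples is the average of $j$ such matrices on $2D$ samples. Apply convexity of the trace of $(\log_-(x+\epsilon))^2$, and let $D\to\infty$ and then $\epsilon\to0$. This gives

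$$\int(\log_-x)^2d\nu_{1/(2j)}\le\int(\log_-x)^2d\nu_{1/2}<\infty.$$

The fourth-order Taylor polynomial of $\log x$ at $1$ has error at most $C|x-1|^5(1+\log_-x)$. By Cauchy–Schwarz, along $u=1/(2j)$,

$$\frac{F(u)}u=-\frac u2-\frac{u^2}6-\frac{vu^2}4+O(u^{5/2}).\tag{12}$$

*Comparison.* Let $F_*(u)=\int_0^u\log(1-s)\,ds$ and $\Delta(\tau)=\tau(F-F_*)(1/\tau)$. For $F_*$ in place of $F$, (11) is an equality. Hence $\Delta$ is nondecreasing.

We have $F_*(u)/u=-u/2-u^2/6+O(u^3)$. By (12), $\Delta(2j)$ is negative for large $j$ and tends to zero. So $\Delta<0$ everywhere and $\Delta(\infty)=0$. Differentiating $(F-F_*)(u)=u\Delta(1/u)$ from the right gives

$$\log\frac{\Psi_d(u)}{1-u}\le\Delta(1/u)<0 .$$

Finally, $F(u)=o(u)$ as $u\to0$. For fixed $a>1$, monotonicity of $\Psi_d(u)/u$ gives $F(au)-F(u)\le(a-1)u\log(a\Psi_d(u))$. Hence $\liminf_{u\to0}\Psi_d(u)\ge1/a$, and we let $a\downarrow1$. ∎

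Monotone convergence in Lemma B.2 also gives

$$F(u)=\int_0^u\log\Psi_d,\qquad s_\epsilon\downarrow\Psi_d\ \text{ almost everywhere as }\epsilon\downarrow0.\tag{13}$$

## D Main Result

The functions $\sqrt{\sigma_k}\phi_k$ form an orthonormal basis of the reproducing kernel Hilbert space of $K$. In this basis $T_n$ has the positive semidefinite matrix $H_{jk}=\sqrt{\sigma_j\sigma_k}A_{jk}$, whose nonzero eigenvalues are the nonzero $\hat\sigma_k$. Let $\chi_k$ be the spectral measure of $H$ at the $k$-th basis vector. Then

$$R_k(t)=\int e^{-tx}d\chi_k(x),\qquad\int x\,d\chi_k=\sigma_kA_{kk},\qquad\sum_k\chi_k=\sum_k\delta_{\hat\sigma_k}\ \text{ on }(0,\infty).\tag{14}$$

Fix $u<1$, and put $N=k_n(u)$, $\lambda_0=\sigma_N$ and $\psi_k=\Psi_d(k/n)$. Since $u$ is arbitrary, it suffices to treat sums over $k\le N$. By part (a), $\psi_k\in[c,1]$ in this range, and $\Psi_d$ is almost everywhere continuous. Assumption 3.2 gives

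$$\sum_{k>N}\frac{\sigma_k}{\lambda_0}=o(n),\qquad\sum_{k\le N}\frac{\lambda_0}{\sigma_k}=o(n).\tag{15}$$

For the second estimate, use $\lambda_0\le\sigma_k$ and $(N-k)\lambda_0\le\sum_{j>k}\sigma_j$. Define

$$L_k(\lambda)=\int\frac x{x+\lambda}\,d\chi_k(x),\qquad L_k^*(\lambda)=\frac{\psi_k\sigma_k}{\psi_k\sigma_k+\lambda}.$$

### D.1 Two Matching Inequalities

**Lemma D.1.** $\displaystyle\mathbb E\sum_{k\le N}\int_0^\infty(L_k-L_k^*)_+\frac{d\lambda}\lambda=o(n).$

*Proof.* Call the integral $I_k$. We use the identities

$$L_k(\lambda)=1-\frac{\lambda}{\min\{a^T(H+\lambda)a:\ a_k=1\}},\qquad\int_0^\infty\Big(\frac x{x+\lambda}-\frac y{y+\lambda}\Big)\frac{d\lambda}\lambda=\log\frac xy .$$

Taking $a$ to be the $k$-th basis vector gives $L_k\le\sigma_kA_{kk}/(\sigma_kA_{kk}+\lambda)$. Since $\mathbb EA_{kk}=1$, this implies $\mathbb EI_k\le C$.

Fix $v_0\in(0,u)$ and divide $(v_0,u]$ into intervals $(v,v+\delta]$. For $k$ in the corresponding shell, let $c$ be the minimizer in (10). Take $a_j=-c_j\sqrt{\sigma_k/\sigma_j}$ for $j\le k_n(v)$, take $a_k=1$, and set all other entries to zero. This gives

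$$L_k(\lambda)\le\frac{\sigma_kS_{kk}}{\sigma_kS_{kk}+\lambda}\qquad\text{for }\lambda\le\epsilon\sigma_{k_n(v)} .$$

For larger $\lambda$ we use $L_k\le\sigma_kA_{kk}/\lambda$. Therefore

$$I_k\le C|S_{kk}-s_\epsilon(v)|+C|s_\epsilon(v)-\psi_k|+\frac{\sigma_kA_{kk}}{\epsilon\,\sigma_{k_n(v)}} .$$

By Assumption 3.2, the last term has expected sum $o(n)$ over each shell. Let $n\to\infty$ and then $\delta\to0$. Lemma B.2 yields

$$\limsup_n\frac1n\mathbb E\sum_{k\le N}I_k\le Cv_0+C\int_0^u|s_\epsilon-\Psi_d| .$$

Now let $\epsilon$ and $v_0$ tend to zero, using (13). ∎

**Lemma D.2.** $\displaystyle\sum_{k\le N}\int_{\lambda_0}^\infty(L_k-L_k^*)\frac{d\lambda}\lambda\ge-o_P(n).$

*Proof.* By Cauchy interlacing, $\prod_{k\le N}\hat\sigma_k$ is at least the leading $N\times N$ minor of $H$. Lemma C.1 and (13) give

$$\sum_{k\le N}\log\frac{\hat\sigma_k}{\psi_k\sigma_k}\ge\log\det A^{(N)}-\sum_{k\le N}\log\psi_k=o_P(n).\tag{16}$$

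Put $\Lambda(x)=\log(1+x/\lambda_0)$, so that $\int_{\lambda_0}^\infty L_k\,d\lambda/\lambda=\int\Lambda\,d\chi_k$. By (14) and (15),

$$\sum_{k>N}\int\Lambda\,d\chi_k=o_P(n),\qquad\sum_{k\le N}\Big|\Lambda(\psi_k\sigma_k)-\log\frac{\psi_k\sigma_k}{\lambda_0}\Big|=o(n).\tag{17}$$

Also, by (14),

$$\sum_k\int\Lambda\,d\chi_k=\sum_k\Lambda(\hat\sigma_k)\ge\sum_{k\le N}\log(\hat\sigma_k/\lambda_0).$$

Combining this with (16) and (17) proves the lemma. ∎

### D.2 Proof of Theorem 3.4(c)

The two lemmas imply

$$\sum_{k\le N}\int_{\lambda_0}^\infty|L_k-L_k^*|\,\frac{d\lambda}\lambda=o_P(n).$$

Restrict the $k$-th integral to $\lambda=\tau\sigma_k$ with $1\le\tau\le2$.

A probability measure on the compact space $[0,\infty]$ is determined by its integrals of $x/(x+\tau)$ for $\tau\in[1,2]$, by uniqueness of the Stieltjes transform. By compactness, $L^1$-closeness of these transforms implies weak closeness of the measures, uniformly. Apply this to the law of $x/\sigma_k$ under $\chi_k$ and to $\delta_{\psi_k}$. For every $\epsilon>0$ we get

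$$\sum_{k\le N}\chi_k\Big\{x:\Big|\log\frac x{\psi_k\sigma_k}\Big|>\epsilon\Big\}=o_P(n).\tag{18}$$

Since $\sup_{t\ge0}|e^{-tx}-e^{-ty}|\le\min(1,|\log(x/y)|)$, part (c) follows from (14). ∎

### D.3 Proof of Theorem 3.4(b)

Put $\Xi_k(x)=\Lambda(x)-\Lambda(\psi_k\sigma_k)$. Its positive part is at most $\log_+(x/(\psi_k\sigma_k))$. By (14), the square of this bound has $\chi_k$-integral at most $A_{kk}/\psi_k$. So (18) and Cauchy–Schwarz give $\sum_{k\le N}\int(\Xi_k)_+d\chi_k=o_P(n)$. Lemma D.2 states that $\sum_{k\le N}\int\Xi_k\,d\chi_k\ge-o_P(n)$. Hence

$$\sum_{k\le N}\int|\Xi_k|\,d\chi_k=o_P(n).\tag{19}$$

Define a nonincreasing sequence by $a_k=\max_{k\le j\le N}\psi_j\sigma_j$ for $k\le N$ and $a_k=0$ for $k>N$. For $k\le j\le N$, part (a) gives

$$\psi_j\sigma_j\le\psi_k\frac{j\sigma_j}k\le\psi_k\Big(\sigma_k+\frac1k\sum_{i>k}\sigma_i\Big).$$

By Assumption 3.2, $\sum_{k\le N}|\Lambda(a_k)-\Lambda(\psi_k\sigma_k)|=o(n)$.

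Both $(a_k)$ and $(\hat\sigma_k)$ are nonincreasing. Therefore (14), (17) and (19) give

$$\begin{aligned}\sum_k|\Lambda(\hat\sigma_k)-\Lambda(a_k)|&=\int_0^\infty\big|\#\{k:\hat\sigma_k>x\}-\#\{k:a_k>x\}\big|\,d\Lambda(x)\\&\le\sum_k\int|\Lambda(x)-\Lambda(a_k)|\,d\chi_k(x)=o_P(n).\end{aligned}$$

Since $\log(\hat\sigma_k/\lambda_0)\le\Lambda(\hat\sigma_k)$, this and (17) show that

$$\sum_{k\le N}\log_+\frac{\hat\sigma_k}{\psi_k\sigma_k}=o_P(n).$$

Inequality (16) then bounds the sum of the negative parts. ∎

## E Verification of Assumption 3.2

**Proof of Proposition 3.3.** We use the power series of the NTK, as in Murray et al. (2023). Put $z=(1+\langle x,x'\rangle)/2$. For standard Gaussians $U,U'$ with correlation $s$, let

$$h_q(s)=\mathbb E\,\omega(\sqrt qU)\,\omega(\sqrt qU').$$

By the Hermite expansion, $h_q$ has nonnegative Taylor coefficients, and $h_q^{(r)}(1)=q^r\,\mathbb E\,\omega^{(r)}(\sqrt qU)^2$.

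The NTK recursion (Jacot et al., 2018) starts from $\Sigma_0=\Theta_0=2z$. With $q=\Sigma_{l-1}(1)$, it reads

$$\Sigma_l=h_q(\Sigma_{l-1}/q),\qquad\Theta_l=\Sigma_l+q^{-1}h_q'(\Sigma_{l-1}/q)\,\Theta_{l-1}.$$

Thus $K^\infty=1+\Theta_L=:\kappa(z)=\sum_jc_jz^j$ with $c_j\ge0$.

*Upper bound on the coefficients.* The derivative $\omega'$ is bounded and holomorphic in a strip around $\mathbb R$. Cauchy's estimates give $\sup_{[0,1]}|h_q^{(r)}|\le C^{r+1}r!^2$. This Gevrey class is closed under derivatives, products and compositions, so $\kappa^{(r)}(1)\le C^{r+1}r!^2$.

For $r\le j/2$ we have $c_j(j/2)^r\le\kappa^{(r)}(1)$. Choosing $r$ to be a small multiple of $\sqrt j$ gives

$$c_j\le Ce^{-c\sqrt j}.\tag{20}$$

*Lower bound on some coefficients.* Since $\omega'>0$, we have $h_q'(0)>0$. So $\kappa$ dominates a positive multiple of $\Sigma_1=h_2$ coefficientwise.

The Taylor series of $\tanh$ gives $|\omega^{(r)}(0)|\ge c^rr!$ for all large $r$ of one parity. This covers the other two activations because $\mathrm{Softplus}'(x)=\mathrm{Sigmoid}(x)=(1+\tanh(x/2))/2$. The upper bound on $\omega^{(r+1)}$ extends the estimate to an interval of length $c^r$, after decreasing $c$. For these $r$ we conclude that

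$$\sum_jc_jj^r\ge c\,h_2^{(r)}(1)\ge(cr)^{2r}.$$

By (20), for a large constant $b$, the terms with $j\notin[r^2/b,br^2]$ contribute less than half of the right side. So some $j$ in this interval has $c_j\ge e^{-Cr}$.

*Eigenvalues.* Let $\mu_{\ell,j}$ be the eigenvalue of the kernel $z^j$ on degree $\ell$. The Funk–Hecke and Rodrigues formulas give, for $j\ge1$,

$$cj^{-d/2}\le\mu_{0,j}\le1,\qquad\mu_{\ell+1,j}=\frac{(j-\ell)_+}{j+\ell+d}\,\mu_{\ell,j}.\tag{21}$$

Hence the eigenvalues $\mu_\ell=\sum_jc_j\mu_{\ell,j}$ of $K^\infty$ are positive and decreasing. Taking $r\asymp\ell^{2/3}$ above gives some $j\asymp\ell^{4/3}$ with

$$\mu_\ell\ge c_j\mu_{\ell,j}\ge e^{-C\ell^{2/3}}.$$

By (20), the terms with $j>C'\ell^{4/3}$ contribute at most $\mu_\ell/2$ when $C'$ is large. Applying (21) to the remaining terms gives $\mu_{\ell+1}\le(1-c\ell^{-1/3})\mu_\ell$ for large $\ell$.

If $\phi_k$ has degree $\ell$, then $k\asymp\ell^d$, and

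$$\sum_{j>k}\sigma_j\le C\sum_{i\ge\ell}i^{d-1}\mu_i\le C\ell^{d-2/3}\mu_\ell=o(k\sigma_k).\qquad∎$$
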